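# If the Derivative of a Variational Inequality is Everywhere a Complementarity Problem, its Cones are Approximated by Nearby Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly and Bourdin proved that, under polyhedricity, the derivative of a nonlinear positively homogeneous variational inequality is a complementarity problem, and they asked how far this assumption can be relaxed. We establish a limit to any such relaxation. Suppose that the derivative is a complementarity problem, on some closed convex cone, at every load of an open set. Then, at each of these loads, every finite-dimensional subspace of the span of the cone is tangent to a nearby face, up to an arbitrarily small angle. If the Hilbert space is separable, the nearby point can be chosen to be a point of polyhedricity. As a consequence, in dimension at least two, no strictly convex continuous norm and no smooth continuous norm has this property at all loads. Counterexamples show that the hypothesis cannot be weakened to almost every load or to a dense open set of loads, that the points of polyhedricity can be Haar null, and that in a nonseparable space there may be none.

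**Keywords:** Variational inequalities, complementarity problems, polyhedricity, twice epi-differentiability, variational principles.

**2020 Mathematics Subject Classification:** 47J20, 49J40, 49J52, 52A07, 90C33.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\Gamma_0(\mathcal H)$ is the set of proper closed convex functions on $\mathcal H$, and $\mathcal A(\mathcal H)$ is the set of Lipschitz continuous strongly monotone operators. We write $\mathrm R_C$, $\mathrm T_C$, $\mathrm N_C$ for the radial, tangent and normal cones to a closed convex set $C$, and $\sigma_C$, $\iota_C$ for its support and indicator functions. The polar of a cone $K$ is $K^\circ$, and $K^\star:=-K^\circ$. For $\Phi\in\Gamma_0(\mathcal H)$, the conjugate is $\Phi^\star$, the proximal operator is $\mathrm{prox}_\Phi$, and the graph of the subdifferential is
$$G:=\{(u,w)\in\mathcal H\times\mathcal H\mid w\in\partial\Phi(u)\}.$$

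### 1.1. Flatness and polyhedricity

Let $A\in\mathcal A(\mathcal H)$. Given a *load* $f_t\in\mathcal H$, let $u_t$ be the unique solution to
$$(\mathrm{VI}_t)\qquad \langle A(u_t)-f_t,v-u_t\rangle+\Phi(v)-\Phi(u_t)\ge0,\quad\forall v\in\mathcal H.$$
The map $(u,w)\mapsto A(u)+w$ is a homeomorphism from $G$ onto $\mathcal H$, so we may describe loads by points of $G$. We are interested in the points $z=(u,w)$ with the following property: whenever $f_0=A(u)+w$ and $t\mapsto f_t$ is differentiable at $0$, the derivative $u_0'$ exists and solves
$$(\mathrm{CP}_K)\qquad K\ni u_0'\perp D_sA(u)(u_0')-f_0'\in K^\star .$$
Here $K$ is a closed convex cone depending only on $z$, and $A$ is assumed to have a semi-differential $D_sA(u)$ at $u$. This property does not depend on $A$ (Lemma 2.1), so we define it with $A=\mathrm{Id}$.

We say that $\Phi$ is *flat* at $z=(u,w)\in G$ if there is a nonempty closed convex cone $K(z)$ such that
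$$\lim_{t\downarrow0}\frac{\mathrm{prox}_\Phi(u+w+ta)-u}{t}=\mathrm{proj}_{K(z)}(a),\quad\forall a\in\mathcal H. \tag{1}$$
By a theorem of Do [9], this means that $\Phi$ is twice epi-differentiable at $u$ for $w$, with second-order epi-derivative $\iota_{K(z)}$.

We call the sets $\partial\Phi^\star(w)$ the *faces* of $\Phi$. On each of them $\Phi$ is affine. Put
$$T(z):=\mathrm T_{\partial\Phi^\star(w)}(u),\qquad S(z):=\mathrm T_{\partial\Phi(u)}(w).$$
We say that $\Phi$ is *polyhedric* at $z$ if $T(z)=S(z)^\circ$. For a positively homogeneous function $\Phi=\sigma_C$ one has
$$T(z)=\mathrm T_{\mathrm N_C(w)}(u)=\big(\mathrm T_C(w)\cap u^\perp\big)^\circ,\qquad S(z)=\overline{\mathrm R_C(w)\cap u^\perp},$$
so this is the usual polyhedricity of $C$ at $w$ for $u$. In these terms, [1, Theorem 1.1] says that if $\sigma_C$ is polyhedric at $z$, then it is flat at $z$ with $K(z)=T(z)$.

### 1.2. Polyhedricity and its relaxations in the literature

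The sufficiency of polyhedricity is due to Haraux [10] and Mignot [13] for projections, to Christof and Wachsmuth [4] for linear positively homogeneous problems, and to Adly and Bourdin [1] for nonlinear ones. See [17] for a survey. Directional differentiability of the solution map is equivalent to twice epi-differentiability [6, 9] (see also [14]), and polyhedric sets have zero curvature [5, Lemma 5.3].

In [1, Remark 2.5(i)–(ii)] the authors observe that flatness is all their proof needs, and they ask which functions and sets are flat. It is not clear at first that a flat function must have any nontrivial face. The function $u\mapsto u^4$ is strictly convex and flat at the origin. A typical convex body in $\mathbb R^n$ is smooth and strictly convex [12], although its curvature vanishes almost everywhere [18]. The question is therefore what flatness at *all* points of an open set implies.

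### 1.3. Main result, other contributions and structure of the paper

**Theorem 1.1.** *Let $\Phi\in\Gamma_0(\mathcal H)$ be flat at every point of a relatively open set $\Omega\subset G$. Let $z\in\Omega$, let $L$ be a finite-dimensional subspace of $K(z)-K(z)$, and let $\varepsilon>0$.*

*(i) There exists $z'\in\Omega$ with $\|z'-z\|<\varepsilon$ and*
$$\mathrm{dist}(k,T(z'))\le\varepsilon\|k\|,\quad\forall k\in L.$$

*(ii) If $\mathcal H$ is separable, $z'$ can be chosen so that $\Phi$ is polyhedric at $z'$. Hence there are points of polyhedricity $z_j\to z$ such that $\mathrm{dist}(k,K(z_j))\to0$ for every $k$ in the closed span of $K(z)$.*

*Both assertions remain true with $K(\cdot)^\circ$ and $S$ in place of $K(\cdot)$ and $T$.*

So, under these hypotheses, every derivative $u_0'$ is a limit of directions of segments contained in nearby faces. In a separable space, the cone of every complementarity problem $(\mathrm{CP}_K)$ lies in the lower limit of cones attached to points of polyhedricity. Two consequences follow.

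**Corollary 1.2.** *(i) Let $O\subset\mathcal H$ be open and convex, and let $\Phi$ be flat at all $(u,w)\in G$ with $u+w\in O$. Let $B$ be a bounded linear operator from $\mathcal H$ to a normed space. Then the Lipschitz constant of $B\circ\mathrm{prox}_\Phi$ on $O$ equals*
$$\sup\{\|Bk\|\mid k\in T(u,w),\ \|k\|\le1,\ (u,w)\in G,\ u+w\in O\}.$$
*If $\mathcal H$ is separable, the supremum may be restricted to points of polyhedricity.*

*(ii) Let $\dim\mathcal H\ge2$, and let $\Phi$ be a continuous norm that is flat at all $(u,w)\in G$ with $u\neq0$. Then $\Phi$ is not a strictly convex norm, and it is not Gâteaux differentiable on all of $\mathcal H\setminus\{0\}$.*

A variant of the method gives a single face that is tangent to all directions.

**Theorem 1.3.** *Let $\mathcal H$ be separable, let $U\subset\mathrm{dom}(\Phi)$ be open, and let $\Phi$ be flat at all $(u,w)\in G$ with $u\in U$. Then, for all $u$ in a residual subset of $U$, $\Phi$ is Fréchet differentiable at $u$ and $T(u,\nabla\Phi(u))=\mathcal H$.*

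*In particular, let $C\subset\mathcal H$ be nonempty, bounded, closed and convex, with $\sigma_C$ flat everywhere. Then $C$ is the closed convex hull of its vertices, that is, of the points whose normal cone spans a dense subspace.*

**Contributions with respect to the existing literature.**

(i) The results of [1, 4, 10, 13] derive flatness from polyhedricity. Ours go in the opposite direction. They apply to every $\Phi\in\Gamma_0(\mathcal H)$, and the cone in $(\mathrm{CP}_K)$ is not prescribed.

(ii) Theorem 1.1 holds at every point and in every direction of the cone. This is much more than density of the points of polyhedricity, which may all have the trivial cone $\{0\}$ and is compatible with strict convexity (Counterexample 2.10).

(iii) In [1, Counterexample 2.8] the conclusion of [1, Theorem 1.1] is shown to fail for the Euclidean norm. Corollary 1.2(ii) shows that it fails somewhere for every strictly convex or smooth continuous norm in dimension at least two, whatever cone is used.

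(iv) Polyhedricity itself cannot be recovered. It can fail at almost every load in $\ell^2$ (Example 2.8). In a nonseparable space, the exact conclusion of [1, Theorem 1.1] can hold everywhere for a set that is polyhedric for no nonzero normal (Counterexample 2.9).

(v) Our tools are classical. Restricting a derivative to the closure of a level set and applying Baire's theorem is an idea familiar from the Denjoy–Clarkson theorem [8]; continuity points of Baire-one maps are also used for differential inclusions in [11]. We combine this with Stegall's variational principle [16] and with Legendre forms [3]. The main point is Lemma 2.4(iv), which forces suitable minimizers back into the closure of the level set, even if that closure is nowhere dense.

**Structure of the paper.** Section 2.1 collects preliminaries. Section 2.2 proves Theorem 1.1, and Section 2.3 proves Corollary 1.2 and Theorem 1.3. Section 2.4 contains the examples and counterexamples. Section 3 concludes, and Appendix A proves Lemma 2.1.

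## 2. Proofs and illustrative examples

### 2.1. Reminders from convex and variational analysis

The graph $G$ is sequentially closed when one component converges strongly and the other weakly. For $(u,w),(u',w')\in G$,
$$\langle u,w'-w\rangle\le\Phi^\star(w')-\Phi^\star(w)\le\langle u',w'-w\rangle. \tag{2}$$
For $z=(u,w)\in G$ we set
$$D_z(n):=\Phi^\star(w+n)-\Phi^\star(w)-\langle u,n\rangle .$$
This function is nonnegative and weakly lower semicontinuous, and it vanishes exactly on $\partial\Phi(u)-w$.

For a closed convex cone $K$, one has
$$\|\mathrm{proj}_K(a)\|=\max\{\langle a,k\rangle\mid k\in K,\ \|k\|\le1\},\qquad \mathrm{dist}(a,K)^2=\|a\|^2-\|\mathrm{proj}_K(a)\|^2 .$$
Hence, for closed convex cones $T\subset K$,
$$\|\mathrm{proj}_T(a)\|\ge\|\mathrm{proj}_K(a)\|\ \Longrightarrow\ \mathrm{proj}_K(a)\in T. \tag{3}$$

A *path of velocity $(k,n)$ from $z=(u,w)$* is a family $(u_t,w_t)\in G$, defined for small $t>0$, with $u_t=u+tk+o(t)$ and $w_t=w+tn+o(t)$.

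**Lemma 2.1.** *Let $z=(u,w)\in G$, let $K$ be a nonempty closed convex cone, and let $A\in\mathcal A(\mathcal H)$ be semi-differentiable at $u$. The following are equivalent:*

*(a) $\Phi$ is flat at $z$ with $K(z)=K$;*

*(b) for all $k\in K$ and $n\in K^\circ$ with $\langle k,n\rangle=0$, there is a path of velocity $(k,n)$ from $z$;*

*(c) whenever $t\mapsto f_t$ is differentiable at $0$ and $f_0=A(u)+w$, the solution to $(\mathrm{VI}_t)$ is differentiable at $0$ and its derivative solves $(\mathrm{CP}_K)$.*

*In that case $T(z)\subset K$ and $S(z)\subset K^\circ$.*

In particular, at a flat point, polyhedricity is equivalent to the two equalities $K(z)=T(z)$ and $K(z)^\circ=S(z)$. Also, $\Phi$ is flat at $(u,w)$ with cone $K$ if and only if $\Phi^\star$ is flat at $(w,u)$ with cone $K^\circ$. This duality exchanges $T$ and $S$.

**Lemma 2.2.** *Let $\Phi$ be flat at $z$.*

*(i) For every $n\in K(z)^\circ$ there are $n_t\to n$ with $D_z(tn_t)=o(t^2)$.*

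*(ii) If $t_j\downarrow0$, $n_j\rightharpoonup n$ and $D_z(t_jn_j)\le Mt_j^2$, then $n\in K(z)^\circ$.*

*Proof.* (i) Along a path of velocity $(0,n)$, (2) gives $D_z(w_t-w)\le\langle u_t-u,w_t-w\rangle=o(t^2)$.

(ii) Let $k\in K(z)$ and take a path of velocity $(k,0)$. The subgradient inequality for $\Phi^\star$ at $w_{t_j}$, together with (2), gives
$$D_z(t_jn_j)\ge\langle u_{t_j}-u,\;w+t_jn_j-w_{t_j}\rangle=t_j^2\big(\langle k,n\rangle+o(1)\big).$$
So $\langle k,n\rangle\le M$ on the cone $K(z)$, and therefore $n\in K(z)^\circ$. □

**Lemma 2.3** (Stegall [16]; see [7, Chapter 1, Theorem 4.1]). *Let $Y$ be a nonempty bounded closed subset of a Hilbert space, and let $J:Y\to\mathbb R$ be lower semicontinuous and bounded below. For every $\Lambda>0$ there is $b$ with $\|b\|\le1/\Lambda$ such that $J-\langle b,\cdot\rangle$ has a unique minimizer on $Y$.*

We call such a point a *$\Lambda$-minimizer* of $J$ on $Y$. The value of $J$ there is at most $\inf_YJ+\mathrm{diam}(Y)/\Lambda$.

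Finally, suppose that $\Phi$ is flat on a relatively open set $\Omega\subset G$, and let $F$ be relatively closed in $\Omega$. Then $F$ is completely metrizable. A point $\bar z\in F$ is called *$a$-regular in $F$* if the restriction to $F$ of $z\mapsto\mathrm{proj}_{K(z)}(a)$ is continuous at $\bar z$. By (1) this map is a pointwise limit of continuous maps, so by Baire's theorem the $a$-regular points are residual in $F$. The map is also $1$-Lipschitz in $a$. Hence, for each separable subspace $X\subset\mathcal H$,
$$\text{the points that are $a$-regular in $F$ for all $a\in X$ are residual in $F$.} \tag{4}$$

### 2.2. Proof of Theorem 1.1

In this subsection $\Phi$ is flat on the relatively open set $\Omega\subset G$. For a finite-dimensional subspace $L$, with orthogonal projection $\Pi_L$, and a closed convex cone $K$, put
$$e_L(K):=\max_{k\in L,\ \|k\|\le1}\mathrm{dist}(k,K)=\sup_{n\in K^\circ,\ \|n\|\le1}\|\Pi_Ln\|.$$
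For $\theta>0$ define
$$E(L,\theta):=\{z\in\Omega\mid e_L(K(z))<\theta\},\qquad F(L,\theta):=\text{the closure of }E(L,\theta)\text{ in }\Omega .$$
For $\tau>0$ we use the quadratic form
$$q_{L,\tau}(n):=\|\Pi_Ln\|^2-\tau^2\|n\|^2 .$$
Thus $e_L(K)\le\tau$ if and only if $q_{L,\tau}\le0$ on $K^\circ$. Since $L$ is finite-dimensional, $-q_{L,\tau}$ is weakly sequentially lower semicontinuous, and
$$n_j\rightharpoonup n\ \text{ and }\ q_{L,\tau}(n_j)\to q_{L,\tau}(n)\ \Longrightarrow\ n_j\to n. \tag{5}$$

**Lemma 2.4.** *Let $0<\tau<\theta$, $q:=q_{L,\tau}$, $\beta>0$ and $b,w_0\in\mathcal H$.*

*(i) If $w\in\mathrm{dom}(\Phi^\star)$ is a local minimizer of $\Phi^\star-\beta q(\cdot-w_0)-\langle b,\cdot\rangle$, then $z:=(b+\beta\nabla q(w-w_0),w)\in G$. If moreover $z\in\Omega$, then $z\in E(L,\theta)$.*

*(ii) If $z\in\Omega$ and $e_L(K(z))<\tau$, there are $c,r>0$ such that $D_z(n)-q(n)\ge c\|n\|^2$ for $\|n\|\le r$.*

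*(iii) If $z\in\Omega$ and $L\subset K(z)-K(z)$, then $z\in F(L,\theta)$.*

*(iv) If $z=(u,w)\in\Omega$ and $w$ is a strict local minimizer of $-\beta q(\cdot-w_0)-\langle b,\cdot\rangle$ on $\partial\Phi(u)$, then $z\in F(L,\theta)$.*

*Proof.* (i) Put $u:=b+\beta\nabla q(w-w_0)$. Expanding $q$ gives
$$\Phi^\star(w+n)-\Phi^\star(w)-\langle u,n\rangle\ge\beta q(n)$$
for small $n$. The right-hand side is $O(\|n\|^2)$, so $u\in\partial\Phi^\star(w)$ by convexity. If $z\in\Omega$, Lemma 2.2(i) now shows that $q\le0$ on $K(z)^\circ$. Hence $e_L(K(z))\le\tau<\theta$.

(ii) Otherwise there are $t_j\downarrow0$ and unit vectors $n_j\rightharpoonup n$ with $t_j^{-2}D_z(t_jn_j)-q(n_j)\le1/j$. By Lemma 2.2(ii), $n\in K(z)^\circ$. Since $D_z\ge0$, we obtain $\tau^2\le\|\Pi_Ln\|^2\le e_L(K(z))^2$, a contradiction.

(iii) Write the vectors of an orthonormal basis of $L$ as $k_i^+-k_i^-$ with $k_i^\pm\in K(z)$, and put $k_0:=\sum_i(k_i^++k_i^-)$. Then $k_0+k\in K(z)$ for all $k\in L$ with $\|k\|\le1$. Therefore
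$$\langle k_0,n\rangle\le-\|\Pi_Ln\|,\quad\forall n\in K(z)^\circ .$$
Let $tn_t$ minimize $n\mapsto D_z(n)-t\langle k_0,n\rangle-q(n)$ on the closed ball of radius $t$. Comparison with $n=0$ gives
$$t^{-2}D_z(tn_t)+\tau^2\|n_t\|^2\le\langle k_0,n_t\rangle+\|\Pi_Ln_t\|^2 .$$
Suppose that $n_t\rightharpoonup n$ along a sequence $t\downarrow0$. Then $\|n\|\le1$, and $n\in K(z)^\circ$ by Lemma 2.2(ii). The right-hand side thus tends to a limit at most $-\|\Pi_Ln\|+\|\Pi_Ln\|^2\le0$.

It follows that $n_t\to0$ as $t\downarrow0$, so the minimizer is interior for small $t$. By (i), the points $(u+tk_0+\nabla q(tn_t),\,w+tn_t)$ lie in $G$. They tend to $z$, so they eventually lie in $E(L,\theta)$.

(iv) Put $g:=-\beta q(\cdot-w_0)-\langle b,\cdot\rangle$. Choose a closed ball $B$ centered at $w$ such that $w$ is the only minimizer of $g$ on $\partial\Phi(u)\cap B$. Let $w_N$ minimize $g+ND_z(\cdot-w)$ on $B$. Then
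$$g(w_N)+ND_z(w_N-w)\le g(w).$$
Since $g$ is bounded on $B$, we have $D_z(w_N-w)\to0$ as $N\to\infty$. Every weak cluster point $w'$ of $(w_N)$ therefore lies in $\partial\Phi(u)\cap B$ and satisfies $g(w')\le g(w)$, so $w'=w$. Thus $w_N\rightharpoonup w$ and $g(w_N)\to g(w)$, and (5) gives $w_N\to w$.

For large $N$, the point $w_N$ is consequently a local minimizer of $\Phi^\star-N^{-1}\beta q(\cdot-w_0)-\langle u+N^{-1}b,\cdot\rangle$. By (i), the points
$$\big(u+N^{-1}b+N^{-1}\beta\nabla q(w_N-w_0),\ w_N\big)$$
lie in $G$. They tend to $z$, so they eventually lie in $E(L,\theta)$. □

In the next two proofs, for $\bar z=(\bar u,\bar w)$ and $s>0$, we write
$$W_s:=\{(u,w)\in G\mid\|u-\bar u\|\le s,\ \|w-\bar w\|\le s\}.$$

**Proposition 2.5.** *If $\bar z$ is $a$-regular in $F:=F(L,\theta)$, then $\mathrm{proj}_{K(\bar z)}(a)\in T(\bar z)$.*

*Proof.* We may assume that the projection is nonzero. Let $0<\delta<\delta'<\|\mathrm{proj}_{K(\bar z)}(a)\|$. Choose $s>0$ such that $W_s\subset\Omega$ and
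$$\|\mathrm{proj}_{K(z)}(a)\|>\delta',\quad\forall z\in F\cap W_s. \tag{6}$$

*Step 1: a penalized problem.* Take $z_0=(u_0,w_0)\in E(L,\theta)$ with $\|z_0-\bar z\|<s/2$. Choose $\tau$ with $e_L(K(z_0))<\tau<\theta$. By Lemma 2.4(ii), there are $c>0$ and $r\in(0,s/2)$ such that
$$g(w):=D_{z_0}(w-w_0)-q_{L,\tau}(w-w_0)\ge c\|w-w_0\|^2\quad\text{for }\|w-w_0\|\le r .$$
Put
$$\rho(u):=\delta\|u-\bar u\|-\langle a,u-\bar u\rangle,\qquad Y:=\{(u,w)\in W_s\mid\|w-w_0\|\le r\}.$$
Let $z_\Lambda=(u_\Lambda,w_\Lambda)$ be a $\Lambda$-minimizer of $\rho(u)+\Lambda g(w)$ on $Y$. Comparison with $z_0$ gives
$$\rho(u_\Lambda)+\Lambda c\|w_\Lambda-w_0\|^2\le\rho(u_0)+\mathrm{diam}(Y)/\Lambda. \tag{7}$$
Hence $w_\Lambda\to w_0$ as $\Lambda\to\infty$. From now on $\Lambda$ is so large that $\|w_\Lambda-w_0\|<r$ and $1/\Lambda<\delta'-\delta$.

*Step 2: the minimizer lies in $F$.* The function $\Phi^\star$ is affine on $\partial\Phi(u_\Lambda)$. By uniqueness of the minimizer, $w_\Lambda$ is therefore a strict local minimizer on $\partial\Phi(u_\Lambda)$ of $-\Lambda q_{L,\tau}(\cdot-w_0)$ plus a continuous linear function. Lemma 2.4(iv) gives $z_\Lambda\in F$.

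*Step 3: $\|u_\Lambda-\bar u\|=s$.* Suppose not. By (6) there is $k\in K(z_\Lambda)$ with $\|k\|\le1$ and $\langle a,k\rangle>\delta'$. A path $(u_t,w_t)$ of velocity $(k,0)$ from $z_\Lambda$ stays in $Y$ for small $t$. By (2), $g(w_t)-g(w_\Lambda)=o(t)$. So the linearly perturbed objective changes along the path by at most
$$t(\delta-\delta'+1/\Lambda)+o(t),$$
which is negative for small $t$. This contradicts minimality.

*Step 4: passage to the limit.* By Step 3 and (7),
$$\langle a,u_\Lambda-\bar u\rangle\ge\delta s-\rho(u_0)-\mathrm{diam}(Y)/\Lambda .$$
A weak cluster point $\tilde u$ of $(u_\Lambda)$ thus satisfies
$$(\tilde u,w_0)\in G,\qquad\|\tilde u-\bar u\|\le s,\qquad\langle a,\tilde u-\bar u\rangle\ge\delta s-\rho(u_0).$$
The number $s$ does not depend on $z_0$. Let $z_0\to\bar z$ within $E(L,\theta)$ and take a second weak limit. We obtain $\hat u\in\partial\Phi^\star(\bar w)$ with $\|\hat u-\bar u\|\le s$ and $\langle a,\hat u-\bar u\rangle\ge\delta s$. Hence $\|\mathrm{proj}_{T(\bar z)}(a)\|\ge\delta$. Letting $\delta$ increase to $\|\mathrm{proj}_{K(\bar z)}(a)\|$, we conclude by (3). □

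Suppose that $\bar z$ is $a$-regular in $F(L,\theta)$ for all $a\in L$. Since $E(L,\theta)$ is dense in $F(L,\theta)$, continuity gives $\|a-\mathrm{proj}_{K(\bar z)}(a)\|\le\theta\|a\|$ on $L$. Proposition 2.5 then yields
$$e_L(T(\bar z))\le\theta. \tag{8}$$

To obtain polyhedricity, we need the analogue of Proposition 2.5 for the polar cone *at the same point*. It does not follow by duality, because the definition of $F(L,\theta)$ is not symmetric.

**Proposition 2.6.** *If $\bar z$ is $a$-regular in $F:=F(L,\theta)$, then $\mathrm{proj}_{K(\bar z)^\circ}(a)\in S(\bar z)$.*

*Proof. Step 1: a dense set of base points.* Call $z_0\in\Omega$ a *base point* if $K(z_0)$ contains a finite-dimensional subspace $L_0$ with $e_L(L_0)<\theta$. We claim that every point of $F$ is a limit of base points.

It is enough to approximate $z\in E(L,\theta)$. Choose $\theta'$ with $e_L(K(z))<\theta'<\theta$. By (4) and (8), applied to $F(L,\theta')$, there is $z'=(u',w')\in\Omega$ arbitrarily close to $z$ with $e_L(T(z'))\le\theta'$. The unit ball of $L$ is compact. So there are vectors $r_1,\dots,r_m$ in the radial cone to $\partial\Phi^\star(w')$ at $u'$ whose span $L_0$ satisfies $e_L(L_0)<\theta$. For small $t>0$, the point $u_0:=u'+t\sum_ir_i$ and the points $u_0\pm tr_i$ all lie in $\partial\Phi^\star(w')$. Thus $L_0\subset T(u_0,w')\subset K(u_0,w')$, which proves the claim.

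*Step 2: a penalized problem.* We may assume that the projection is nonzero. Let $0<\delta<\|\mathrm{proj}_{K(\bar z)^\circ}(a)\|$. Since $\mathrm{proj}_{K^\circ}=\mathrm{Id}-\mathrm{proj}_K$, we can choose $s>0$ such that $W_s\subset\Omega$ and
$$\|\mathrm{proj}_{K(z)^\circ}(a)\|>\delta,\quad\forall z\in F\cap W_s. \tag{9}$$
Fix $\lambda>0$ with $\lambda\|a\|<s/2$.

Take a base point $z_0=(u_0,w_0)$ with $\|z_0-\bar z\|<s/2$, and let $L_0$ be its subspace. Put $\theta_0:=\theta-e_L(L_0)$ and $\tau:=\theta_0/2$. For every closed convex cone $K$ one has $e_L(K)\le e_L(L_0)+e_{L_0}(K)$. Hence $F(L_0,\theta_0)\subset F$. Define
$$g(w):=-\langle a,w-w_0\rangle-\frac{q_{L_0,\tau}(w-w_0)}{2\lambda\tau^2}.$$
Because $S(z_0)\subset K(z_0)^\circ\subset L_0^\perp$, we have
$$g(w_0+n)=-\langle a,n\rangle+\frac{\|n\|^2}{2\lambda}\quad\text{for }n\in\partial\Phi(u_0)-w_0 .$$
So $g$ has a unique minimizer $w_0+n_*$ on $\partial\Phi(u_0)$, where $n_*$ is the projection of $\lambda a$ onto $\partial\Phi(u_0)-w_0$. This set contains $0$, and therefore
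$$\|n_*\|^2\le\lambda\langle a,n_*\rangle,\qquad\|n_*\|\le\lambda\|a\|<s/2. \tag{10}$$

Let $z_\Lambda$ be a $\Lambda$-minimizer of $\Lambda\|u-u_0\|+g(w)$ on $Y:=\{(u,w)\in W_s\mid\|w-w_0\|\le s/2\}$. Comparison with $(u_0,w_0+n_*)$ gives $u_\Lambda\to u_0$ and $\limsup g(w_\Lambda)\le g(w_0+n_*)$. Weak cluster points of $(w_\Lambda)$ lie in $\partial\Phi(u_0)$, so they all equal $w_0+n_*$. By (5), $w_\Lambda\to w_0+n_*$.

*Step 3: $n_*$ is not small.* For large $\Lambda$, the norm constraints defining $Y$ are inactive at $z_\Lambda$. Lemma 2.4(iv), applied with $L_0$, gives $z_\Lambda\in F(L_0,\theta_0)\subset F$. By (9) there is $n_\Lambda\in K(z_\Lambda)^\circ$ with $\|n_\Lambda\|\le1$ and $\langle a,n_\Lambda\rangle>\delta$. Minimality along a path of velocity $(0,n_\Lambda)$ gives
$$\langle\nabla g(w_\Lambda),n_\Lambda\rangle\ge-1/\Lambda .$$
Since $\Pi_{L_0}n_*=0$, we have $\nabla g(w_\Lambda)\to-a+n_*/\lambda$. Hence $\|n_*\|\ge\lambda\delta$.

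*Step 4: passage to the limit.* Put $\nu:=\lambda\delta\,n_*/\|n_*\|$. By convexity and (10),
$$w_0+\nu\in\partial\Phi(u_0),\qquad\|\nu\|=\lambda\delta,\qquad\langle a,\nu\rangle\ge\lambda\delta^2 .$$
The number $\lambda$ does not depend on $z_0$. Let $z_0\to\bar z$ through base points, and let $\bar\nu$ be a weak cluster point of the corresponding vectors $\nu$. Then $\bar w+\bar\nu\in\partial\Phi(\bar u)$, $\|\bar\nu\|\le\lambda\delta$ and $\langle a,\bar\nu\rangle\ge\lambda\delta^2$. Thus $\|\mathrm{proj}_{S(\bar z)}(a)\|\ge\delta$, and (3) concludes the proof. □

*Proof of Theorem 1.1.* By Lemma 2.4(iii), $z\in F:=F(L,\varepsilon)$. By (4), there is $z'\in F$ with $\|z'-z\|<\varepsilon$ that is $a$-regular in $F$ for all $a\in L$. Then (8) gives (i).

If $\mathcal H$ is separable, we may take $z'$ to be $a$-regular for all $a\in\mathcal H$. Propositions 2.5 and 2.6 give $K(z')=T(z')$ and $K(z')^\circ=S(z')$, so $\Phi$ is polyhedric at $z'$. The sequence $(z_j)$ is obtained by taking $\varepsilon=1/j$ and increasing finite-dimensional subspaces $L_j$ whose union is dense in $K(z)-K(z)$.

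The last assertion follows by applying the result to $\Phi^\star$. □

### 2.3. Proofs of Corollary 1.2 and Theorem 1.3

*Proof of Corollary 1.2.* (i) Let $M$ be the supremum, restricted to points of polyhedricity in the separable case. Theorem 1.1 with $L=\mathbb Rk$ shows that $\|Bk\|\le M\|k\|$ for all $k\in K(u,w)$ whenever $u+w\in O$. By (1), the right derivative of $t\mapsto B\,\mathrm{prox}_\Phi(f+ta)$ has norm at most $M\|a\|$ as long as $f+ta\in O$. The mean value inequality shows that the Lipschitz constant is at most $M$. The reverse inequality follows from (1) and $T(z)\subset K(z)$.

(ii) Write $\Phi=\sigma_C$, where $C$ is bounded and contains $0$. For $A=\mathrm{Id}$, the loads $f=u+w$ with $u\ne0$ form the connected open set $\mathcal H\setminus C$.

Suppose that $\Phi$ is a strictly convex norm. Then $T(u,w)\subset\mathbb Ru$ whenever $u\ne0$, and Theorem 1.1(i) gives $K(u,w)\subset\mathbb Ru$. The locally Lipschitz map $f\mapsto u/\|u\|$ then has zero directional derivatives on $\mathcal H\setminus C$, so it is constant. This is absurd, since every $u\neq0$ is the solution for some load.

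Suppose that $\Phi$ is Gâteaux differentiable away from $0$. Then $S(u,w)=\{0\}$ whenever $u\neq0$, and the polar form of Theorem 1.1(i) gives $K(u,w)^\circ=\{0\}$. So $f\mapsto w$ is constant on $\mathcal H\setminus C$. This makes $\Phi$ linear, which is again absurd. □

*Proof of Theorem 1.3.* We use the following classical facts [2, 15]. The function $\Phi$ is locally Lipschitz on $U$, and it is Fréchet differentiable on a dense $G_\delta$ set $R\subset U$. If $\bar u\in R$ and $\bar z=(\bar u,\bar w)\in G$, then $w\to\bar w$ whenever $(u,w)\in G$ and $u\to\bar u$. Moreover $D_{\bar z}(n)\to0$ implies $n\to0$.

Let $\Omega:=\{(u,w)\in G\mid u\in U\}$, and let $F$ be the closure in $\Omega$ of $\{(u,\nabla\Phi(u))\mid u\in R\}$. The latter set is a dense $G_\delta$ subset of $F$ and is homeomorphic to $R$. By (4), for all $\bar u$ in a residual subset of $U$, the point $\bar z=(\bar u,\nabla\Phi(\bar u))$ is $a$-regular in $F$ for every $a$. Fix such a point. For small $s$, the set $Y_s:=\{(u,w)\in F\mid\|u-\bar u\|\le s\}$ is closed and lies in an arbitrarily small neighborhood of $\bar z$.

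*Step 1: a substitute for Lemma 2.4(iv).* Let $J(u,w)=\varphi(u)+\langle c(u),w\rangle$, with $\varphi$ and $c$ continuous on $U$. We claim that a minimizer of $J$ on $Y_s$ also minimizes $J$ against all $(u,w)\in G$ with $\|u-\bar u\|<s$.

Given such a pair, choose $u_j=u-t_jc_j\in R$ with $t_j\downarrow0$ and $c_j\to c(u)$. The gradients $w_j:=\nabla\Phi(u_j)$ are bounded, and monotonicity gives $\langle c_j,w_j-w\rangle\le0$. Hence $\limsup J(u_j,w_j)\le J(u,w)$, which proves the claim. The form of $J$ is preserved by linear perturbations.

*Step 2: $K(\bar z)=\mathcal H$.* Otherwise there is a unit vector $a\in K(\bar z)^\circ$. Choose $s$ with $\|\mathrm{proj}_{K(z)^\circ}(a)\|>1/2$ on $Y_s$. For large $\Lambda>2$, a $\Lambda$-minimizer $z_\Lambda$ of $\Lambda\|u-\bar u\|-\langle a,w\rangle$ on $Y_s$ satisfies $\|u_\Lambda-\bar u\|<s$. Take $n\in K(z_\Lambda)^\circ$ with $\|n\|\le1$ and $\langle a,n\rangle>1/2$. A path of velocity $(0,n)$ from $z_\Lambda$ strictly decreases the perturbed objective, contrary to Step 1.

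*Step 3: $T(\bar z)=\mathcal H$.* Let $\|a\|=1$ and $0<\delta<\delta'<1$. By Step 2 we can choose $s$ with $\|\mathrm{proj}_{K(z)}(a)\|>\delta'$ on $Y_s$. Let $\rho$ be as in the proof of Proposition 2.5, and let $z_\Lambda$ be a $\Lambda$-minimizer of $\rho(u)+\Lambda D_{\bar z}(w-\bar w)$ on $Y_s$. On $G$ one has
$$D_{\bar z}(w-\bar w)=\Phi(\bar u)-\Phi(u)+\langle u-\bar u,w\rangle,$$
so Step 1 applies. The descent argument in Step 3 of Proposition 2.5 then shows that $\|u_\Lambda-\bar u\|=s$ for large $\Lambda$.

Comparison with $\bar z$ gives $\rho(u_\Lambda)+\Lambda D_{\bar z}(w_\Lambda-\bar w)\le\mathrm{diam}(Y_s)/\Lambda$. Hence $w_\Lambda\to\bar w$. A weak cluster point $\hat u$ of $(u_\Lambda)$ lies in $\partial\Phi^\star(\bar w)$ and satisfies $\|\hat u-\bar u\|\le s$ and $\langle a,\hat u-\bar u\rangle\ge\delta s$. Letting $\delta\to1$ gives $a\in T(\bar z)$.

Finally let $\Phi=\sigma_C$ with $C$ bounded. For a dense set of $u$, the point $w=\nabla\sigma_C(u)$ satisfies $\mathrm T_{\mathrm N_C(w)}(u)=\mathcal H$, so it is a vertex, and $\sigma_C(u)=\langle u,w\rangle$. The set of vertices therefore has the same support function as $C$. □

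### 2.4. Examples and counterexamples

Here $A=\mathrm{Id}$, so that $z=(u,w)$ corresponds to the load $u+w$. Fix a perfect nowhere dense compact set $Z_0\subset[0,1]$ that contains $0$ and $1$ and has measure at least $1/2$. Put $Z:=Z_0+\mathbb Z$. The components of $\mathbb R\setminus Z$, called *gaps*, have length at most $1/2$. Recall that every nondecreasing $1$-Lipschitz map of $\mathbb R$ is a proximal operator.

**Example 2.7** (a flat function that is not polyhedric). In each gap of length $\ell$, take the concentric open interval of length $\ell^2$, and let $I$ be the union of these intervals. Define $\varphi\in\Gamma_0(\mathbb R)$ by $\varphi(0)=0$ and
$$\mathrm{prox}_\varphi(x)=p(x):=\int_0^x\mathbf 1_{\mathbb R\setminus I}.$$
One has $|x-p(x)|\le\frac23|x|$. Hence $|w|\le2|u|$ on the graph of $\partial\varphi$, and $0\le\varphi(u)\le u^2$.

Near a load $x\notin Z$, the map $p$ is piecewise affine with slopes $0$ and $1$, so $\varphi$ is flat and polyhedric there.

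Now let $x\in Z$. If a component of $I$ meets $[x-t,x+t]$, its gap has length $\ell\le4t$ and lies in $[x-5t,x+5t]$. So $I\cap[x-t,x+t]$ has measure at most $40t^2$, and $p'(x)=1$. Thus $\varphi$ is flat at this load, with $K=\mathbb R$. However, every neighborhood of $x$ meets $I$, so $T\ne\mathbb R$.

In summary, $\varphi$ is flat everywhere with $K^\circ=S$, and $K\neq T$ exactly at the loads in $Z$. □

**Example 2.8** (polyhedricity can be negligible or absent). Let $\mathcal H=\ell^2(\Gamma)$, let $\lambda_\gamma>0$, and define
$$\Phi(u):=\sum_{\gamma\in\Gamma}\lambda_\gamma^2\,\varphi(u_\gamma/\lambda_\gamma).$$
This function is convex and continuous, and $\mathrm{prox}_\Phi(f)_\gamma=\lambda_\gamma p(f_\gamma/\lambda_\gamma)$. By dominated convergence, $\Phi$ is flat everywhere and $K$ is the product of the one-dimensional cones. The cones $T$ and $S$ are also products, as one sees using finitely supported directions. Hence $K^\circ=S$ everywhere, and $K=T$ at the load $f$ if and only if $f_\gamma\notin\lambda_\gamma Z$ for all $\gamma$.

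(a) Take $\Gamma=\{1,2,\dots\}$ and $\lambda_n=2^{-n}$. Let $\xi_n$ be independent and uniform on $[0,1]$. For every fixed $f$, the load $f+(\lambda_n\xi_n)_n$ is almost surely not a load of polyhedricity. These loads therefore form a Haar null set. Nevertheless they determine all the Lipschitz constants in Corollary 1.2(i).

Moreover, each nonempty face of $\Phi$ is a product of intervals of lengths at most $\lambda_n$, so it is compact. In Theorem 1.3 one thus cannot ask for a face with nonempty interior, or even for a face containing a relatively open piece of an affine subspace of finite codimension.

(b) Take $\Gamma$ uncountable and $\lambda_\gamma=1$. Every load has a coordinate equal to $0\in Z$, so $K\ne T$ at every point. Separability cannot be removed from Theorem 1.1(ii). □

**Counterexample 2.9** (a positively homogeneous version). Let $\Phi$ be as in Example 2.8(b), and let $C\subset\mathcal H\times\mathbb R$ be its epigraph. This is a closed convex set with nonempty interior. We show that the conclusion of [1, Theorem 1.1] holds for $\sigma_C$ at every point, although $C$ is polyhedric for no nonzero normal.

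For the zero normal, polyhedricity is automatic and [1] applies. Every other pair has the form $v=(x,\Phi(x))$, $\nu=\lambda(y,-1)\in\mathrm N_C(v)$, with $\lambda>0$ and $(x,y)\in G$. With $K:=K(x,y)$, put
$$\widetilde K:=\{(k,\langle y,k\rangle)\mid k\in K\},\qquad\text{so that}\qquad\widetilde K^\circ=\{(n,0)+\mu(y,-1)\mid n\in K^\circ,\ \mu\in\mathbb R\}.$$
Two elements of these cones are orthogonal exactly when $\langle k,n\rangle=0$. In that case, take a path $(x_t,y_t)$ of velocity $(k,n/\lambda)$ from $(x,y)$. The subgradient inequalities give $\Phi(x_t)=\Phi(x)+t\langle y,k\rangle+o(t)$. So
$$\big((x_t,\Phi(x_t)),\ (\lambda+t\mu)(y_t,-1)\big)$$
is a path in the graph of $\mathrm N_C$ whose velocity is the given pair of elements. By Lemma 2.1, $\iota_C$ is flat at $(v,\nu)$ with cone $\widetilde K$. Hence $\sigma_C$ is flat at $(\nu,v)$ with cone $\widetilde K^\circ$.

Since $K^\circ=S(x,y)$, we have $\widetilde K^\circ\subset\mathrm T_{\mathrm N_C(v)}(\nu)$, and Lemma 2.1 gives the reverse inclusion. So the cone is exactly the one in [1, Theorem 1.1].

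If $C$ were polyhedric at $v$ for $\nu$, then $\widetilde K$ would be the tangent cone at $v$ to $\{(x',\Phi(x'))\mid x'\in\partial\Phi^\star(y)\}$. This would give $K=T(x,y)$, which is false. □

**Counterexample 2.10** (flatness is needed at every point). Define $\psi\in\Gamma_0(\mathbb R)$, up to a constant, by $\mathrm{prox}_\psi(x)=\int_0^x\mathbf 1_Z$. On the dense open set $\mathbb R\setminus Z$ of loads, $\psi$ is flat and polyhedric, with $K=\{0\}$. At each density point of $Z$ it is flat with $K=\mathbb R$. So $\psi$ is flat at almost every load and on a dense open set of loads.

However, $x\mapsto x-\mathrm{prox}_\psi(x)$ is strictly increasing. Thus $\psi$ is finite and strictly convex, and $T=\{0\}$ everywhere. The conclusions of Theorem 1.1(i), Corollary 1.2(i) and Theorem 1.3 all fail. □

## 3. Conclusion

Polyhedricity in [1, Theorem 1.1] can be relaxed, since its conclusion can hold everywhere for sets that are not polyhedric. Theorem 1.1 limits this relaxation. If the derivative is a complementarity problem throughout an open set, then all directions of its cone are approximated by directions of actual faces. In a separable space they are approximated at points of polyhedricity.

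Two questions remain. First, our conditions are necessary ones, and we do not claim the full characterization asked for in [1, Remark 2.5]. Second, Theorem 1.1(ii) uses different sequences for $K(z)$ and $K(z)^\circ$. This is unavoidable in general, as the case $K(z)=\mathbb R_+\subset\mathbb R$ shows. When $K(z)$ is a subspace, we do not know whether a single sequence of points of polyhedricity can serve for both.

## A. Proof of Lemma 2.1

Recall that $D_sA(u)\in\mathcal A(\mathcal H)$, so that $(\mathrm{CP}_K)$ has a unique solution. Recall also that the solution to $(\mathrm{VI}_t)$ is a Lipschitz function of the load.

(b)⇒(c). Let $k$ solve $(\mathrm{CP}_K)$ and put $n:=f_0'-D_sA(u)(k)$. Then $n\in K^\circ$ and $\langle k,n\rangle=0$. A path $(\tilde u_t,\tilde w_t)$ of velocity $(k,n)$ satisfies $A(\tilde u_t)+\tilde w_t=f_t+o(t)$. Hence $u_t=\tilde u_t+o(t)=u+tk+o(t)$.

(c)⇒(b). Take $f_t:=A(u)+w+t(D_sA(u)(k)+n)$. Then $k$ solves $(\mathrm{CP}_K)$, so $(u_t,f_t-A(u_t))$ is a path of velocity $(k,n)$.

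The last argument uses only affine loads. For $A=\mathrm{Id}$ the solution to $(\mathrm{CP}_K)$ is $\mathrm{proj}_K(f_0')$, so the two arguments also prove (a)⇔(b).

Finally, if $u+k\in\partial\Phi^\star(w)$, then $\mathrm{prox}_\Phi(u+w+tk)=u+tk$ for $t\in[0,1]$, and (1) gives $k\in K$. If $w+n\in\partial\Phi(u)$, then $\mathrm{prox}_\Phi(u+w+tn)=u$ for $t\in[0,1]$, and (1) gives $n\in K^\circ$. Taking closed conical hulls yields $T(z)\subset K$ and $S(z)\subset K^\circ$. □
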